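# THE NUMBER OF THRESHOLD NEURONS NEEDED FOR SEVERAL PARITY CHECKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether parity checks can share threshold neurons in an ordered network with arbitrary real weights. Let a binary linear code have length $n$ and $r$ independent checks, and let $d_1,\dots,d_r$ be the weights in a lightest basis of its dual. The least number of neurons recognizing the code is shown to be $\sum_j\log_2 d_j$, up to an error $O(r+r\log(r\log 2n))$. A second argument shows that computing $r$ disjoint $N$-bit parities takes $\Theta(r\log N)$ neurons, uniformly for all $r\ge1$ and $N\ge2$.

**Key words:** Neural networks, threshold circuits, parity, linear codes, direct sum

**AMS Mathematics Subject Classification:** 68Q06, 68Q17, 94B05

## 1 Introduction

Let $B^n=\{0,1\}^n$, and let $\log$ denote the binary logarithm. Put $\theta(y)=1$ for $y\ge0$ and $\theta(y)=0$ otherwise. An *ordered network* with $k$ neurons, that is, a threshold circuit of unrestricted depth, is a system

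$$b_l=\theta\Big(w_l\cdot x+\sum_{j<l}v_{j,l}b_j-T_l\Big),\qquad l=1,\dots,k,\tag{1}$$

with real weights and thresholds. We call $(b_1,\dots,b_k)$ the *state* at $x$. Formula (1) makes sense for all $x\in\mathbb R^n$. The points with a given state are described by $k$ linear inequalities, so they form a convex set.

Arslanov [1] shows that $N$-bit parity takes exactly $\lceil\log(N+1)\rceil$ neurons; see also Wegener [2]. The optimal network computes every binary digit of $\sum x_i$ and uses only the last one. This suggests a question. *When several parities are wanted, can the auxiliary neurons be shared?*

Parity tests membership in the simplest linear code, so we pose the question for all linear codes. Let $H$ be a binary matrix of rank $r\ge1$ with columns $a_1,\dots,a_n\in\mathbb F_2^r$, and let $C=\{x\in B^n:Hx=0\}$. Products with $H$ are always taken modulo 2. Denote by $\tau(C)$ the least $k$ for which $b_k$ can be the indicator of $C$. Denote by $\tau(r,N)$ the least size of a network in which $r$ designated neurons give the parities of $r$ disjoint blocks of $N$ bits.

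We have not found these quantities determined in the literature, and the known methods leave a wide gap. The facet argument of [1], applied to all blocks at once, gives

$$r+\lfloor\log N\rfloor\le\tau(r,N)\le r\lceil\log(N+1)\rceil .$$

Two-party communication arguments [3, 4] give linear lower bounds for the inner product function. For $\tau(C)$ they give at most $O(r)$, since two parties can test $Hx=0$ with $r+1$ bits. The trade-offs of [5] concern a single parity at limited depth, and [6] counts XOR gates for Hamming codes.

The closest geometric results are of two kinds. Inequalities of Halász type [7, 8] give a factor $N^{-\Omega(r)}$ for the Boolean solutions of real linear equations that have rank $r$ on each of $N$ disjoint sets of variables. Our weights satisfy no such hypothesis: a single linear form can encode all $r$ block sums. Kane's sensitivity bound [9] (see also [10]) applies to arbitrary inequalities, but gives only the saving that corresponds to one parity.

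In Section 2 we determine $\tau(C)$ up to $O(r+r\log(r\log2n))$. This is asymptotically exact, for example, when $r=n^{o(1)}$ and the dual distance is $n^{\Omega(1)}$. In Section 3 we prove $\tau(C)\ge\frac1{200}r\log N$ for every $r$, provided the columns of $H$ contain $N$ disjoint bases and $N$ exceeds an absolute constant. Section 4 applies both results to disjoint parities and to particular codes.

## 2 Ordered neural networks for recognizing a linear code

**Definition 1.** *For $1\le j\le r$, let $d_j$ be the least $d$ such that the words of $C^\perp$ of weight at most $d$ span a space of dimension at least $j$. Put $S(C)=\sum_j\log d_j$.*

A greedy choice gives a basis of $C^\perp$ with weights $d_1,\dots,d_r$. Compute each of these checks by the network of [1], and add one neuron testing that all of them vanish. This gives

$$\tau(C)\le\sum_j\lceil\log(d_j+1)\rceil+1\le S(C)+r+1.\tag{2}$$

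For example, the Hamming code of length 15 has four independent checks of weight 8, and the construction uses 17 neurons.

The lower bound would be easy if the network had to be correct on all integer inputs. Between two points with even coordinates there is an integer point with an odd coordinate, so by convexity the even points would need different states. We shall show that Boolean inputs can imitate a large integer grid. The proof uses an approximate form of the standard argument with maximal dissociated sets [11]. Reserving variables in order to move away from hyperplanes is also a known device [12].

Fix a network with $k=\tau(C)$ neurons recognizing $C$, and put

$$M=(n+1)^r+1,\qquad K=2(n+k)+1,\qquad q=\lfloor r+k\log(MK)\rfloor+1 .$$

Until Theorem 4 we assume $n\ge r+kq$.

Reserve a set $Q_0$ of $r$ coordinates whose columns form a basis. We choose further disjoint sets $Q_1,\dots,Q_k$ and numbers $\varepsilon_1,\dots,\varepsilon_k\ge0$ recursively. Call Boolean vectors $z,z'$ *$l$-close* if

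$$Hz=Hz',\qquad |w_j\cdot(z-z')|\le\varepsilon_j/K\quad(1\le j\le l).$$

At step $l$, consider all sets $Q$ of $q$ unreserved coordinates, and all sequences $z_1,\dots,z_M$ of pairwise $(l-1)$-close Boolean vectors supported in $Q$. Repetitions are allowed. Let $\varepsilon_l$ be the largest possible value of

$$\min_{\sigma\ne\sigma'}|w_l\cdot(z_\sigma-z_{\sigma'})| .$$

Reserve a set $Q_l$ on which the maximum is attained, and call the corresponding $M$ vectors its *options*. Let $I$ be the set of coordinates still unreserved after step $k$.

A nonzero $\delta\in\{-1,0,1\}^n$ is called *null* if $H\delta=0$ and $|w_l\cdot\delta|\le\varepsilon_l/K$ for all $l$.

**Lemma 2.** *Every set $Q\subseteq I$ of size $q$ contains the support of a null vector.*

**Proof.** Divide the $2^q$ Boolean vectors supported in $Q$ into at most $2^r$ classes according to $Hz$. We refine this partition $k$ times.

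Suppose that the vectors of a class are pairwise $(l-1)$-close. The set $Q$ was available at step $l$, so the class has no $M$ vectors whose values $w_l\cdot z$ differ pairwise by more than $\varepsilon_l$. Covering these values greedily from the left therefore takes fewer than $M$ closed intervals of length $\varepsilon_l$. Hence the class splits into at most $MK$ classes of pairwise $l$-close vectors.

In the end there are at most $2^r(MK)^k<2^q$ classes. The difference of two distinct vectors in one class is null. ∎

Put

$$p_j=\max\Big\{0,\Big\lfloor\frac{d_j-1-r-kq}{rq}\Big\rfloor\Big\},\qquad \Gamma=\prod_{j=1}^r\{0,1,\dots,p_j\}.\tag{3}$$

Then $|\Gamma|<M$ and $\sum_jp_j\le n$.

**Lemma 3.** *There are a map $x:\Gamma\to B^n$ and an affine map $\tilde x:\mathbb R^r\to\mathbb R^n$ such that, for every $t\in\Gamma$:*

*(a) $x(t)\in C$ if and only if all $t_j$ are even;*

*(b) the network has the same state at $x(t)$ and at $\tilde x(t)$.*

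**Proof.** Call a set of coordinates *free* if it contains the support of no null vector. For $s=1,2,\dots$ let $D_s$ be a maximal free subset of $I\setminus(D_1\cup\dots\cup D_{s-1})$, possibly empty. By Lemma 2, $|D_s|<q$.

In the construction, $j$ runs over the indices with $p_j>0$. By (3), the set $I_j=I\setminus(D_1\cup\dots\cup D_{rp_j})$ omits fewer than $d_j$ of the $n$ coordinates. The dual words vanishing on $I_j$ thus have weight below $d_j$, and form a space of dimension at most $j-1$. So the columns indexed by $I_j$ have rank at least $r-j+1$. Taking $j$ in decreasing order, we can choose $i_j\in I_j$ so that the columns $a_{i_j}$ are linearly independent.

Let $1\le s\le p_j$ and $D=D_{(s-1)r+j}$. The coordinate $i_j$ was available when $D$ was chosen, and does not belong to $D$. By maximality, $D\cup\{i_j\}$ supports a null vector $\delta$ with $\delta_{i_j}=1$. Write $e_i$ for the unit vectors and put $f_{j,s}=e_{i_j}-\delta$. This vector has entries in $\{-1,0,1\}$, is supported in $D$, and satisfies

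$$Hf_{j,s}=a_{i_j},\qquad |w_l\cdot(f_{j,s}-e_{i_j})|\le\varepsilon_l/K\quad(1\le l\le k).\tag{4}$$

Different pairs $(j,s)$ use different sets $D$, so these supports are disjoint.

Define $y^0\in B^n$ as follows. On $I$ it equals 1 exactly where some $f_{j,s}$ equals $-1$. On each $Q_l$ with $l\ge1$ it equals the first option. On $Q_0$ it is chosen to make $Hy^0=0$. For any $y$ obtained from $y^0$ by changing options, put

$$\Delta(t)=\sum_jt_je_{i_j},\qquad \tilde x(t)=y+\Delta(t),\qquad x(t)=y+\sum_j\sum_{s\le t_j}f_{j,s}.$$

Then $x(t)$ is Boolean and $Hx(t)=\sum_jt_ja_{i_j}$. This proves (a).

For (b) we choose the options in the order of the neurons. Suppose that $y^{l-1}$ and bits $b_1(t),\dots,b_{l-1}(t)$ have been defined. Obtain $y^l$ from $y^{l-1}$ by selecting an option on $Q_l$, and set

$$A_l(t)=w_l\cdot(y^l+\Delta(t))+\sum_{h<l}v_{h,l}b_h(t)-T_l,\qquad b_l(t)=\theta(A_l(t)).$$

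For each $t$, at most one of the $M$ options gives $|A_l(t)|<\varepsilon_l/2$. Since $M>|\Gamma|$, we can select an option with $|A_l(t)|\ge\varepsilon_l/2$ for all $t\in\Gamma$. Finally take $y=y^k$.

Each step after the $l$-th changes $w_l\cdot y$ by at most $\varepsilon_l/K$. Together with (4), this shows that $w_l\cdot x(t)$ and $w_l\cdot\tilde x(t)$ both differ from $w_l\cdot(y^l+\Delta(t))$ by at most $(k+n)\varepsilon_l/K$. This error is less than $\varepsilon_l/2$ if $\varepsilon_l>0$, and is zero otherwise. By induction on $l$, neuron $l$ outputs $b_l(t)$ at both points. ∎

**Theorem 4.** *For every binary linear code $C$ of length $n$ and codimension $r\ge1$,*

$$S(C)-3r\log(r\log2n)-O(r)\ \le\ \tau(C)\ \le\ S(C)+r+1,$$

*where the implied constant is absolute.*

**Proof.** The upper bound is (2). For the lower bound we prove

$$2^k\ge\prod_{j=1}^r\frac{d_j}{2(2r+k)q}.\tag{5}$$

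If $n<r+kq$, every factor is less than 1. Otherwise we apply Lemma 3.

Suppose that distinct $t,t'\in\Gamma$ have only even coordinates and give the same state. Let $g$ be the greatest common divisor of the coordinates of $t'-t$. The point $t''=t+(t'-t)/g$ belongs to $\Gamma$, lies between $t$ and $t'$, and has an odd coordinate. By convexity, $\tilde x(t'')$ has the same state as $\tilde x(t)$. Hence the network accepts $x(t'')\notin C$, a contradiction.

It follows that $2^k\ge\prod_j\big((p_j+1)/2\big)$. By (3),

$$d_j\le rq(p_j+1)+r+kq\le(p_j+1)(2r+k)q,$$

and (5) is proved. From (2) we have $k\le2r\log2n$, so $q=O((r\log2n)^2)$ and $(2r+k)q=O((r\log2n)^3)$. It remains to take logarithms in (5). ∎

## 3 Ordered neural networks for arbitrarily many checks

For $r$ disjoint $N$-bit checks, the lower bound of Theorem 4 is empty when $r\ge N$. Here we bound the size of a single accepting state instead, by a method that is uniform in $r$. Write $\mu(P)$ for the fraction of a cube occupied by its subset $P$.

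For a subset $A$ of a Euclidean space put $\rho(A)=\sum_{a\in A}e^{-|a|^2}$. The next lemma is due to Regev and Stephens-Davidowitz [13]. We recall its proof in the form that we need.

**Lemma 5.** *(a) For every lattice $L$, not necessarily of full rank, and all vectors $u,v$,*

$$\rho(L+u)^2\rho(L+v)^2\le\rho(L)^2\rho(L+u+v)\rho(L+u-v).$$

*(b) For lattices $2L\subseteq L_0\subseteq L$ and every $u$, we have $\rho(L_0+u)/\rho(L+u)\le\rho(L_0)/\rho(L)$.*

*(c) Let $Z\in\mathbb Z^n$ have probabilities proportional to $e^{-Q(z)}$, where $Q$ is a positive definite quadratic form. Then $e^{-Q_1(Z)}$ and $e^{-Q_2(Z)}$ have nonnegative covariance for all positive semidefinite forms $Q_1,Q_2$.*

**Proof.** For a coset $c\in L/2L$ put $h_c(y)=\sum_{a\in c}e^{-|a+y|^2/2}$. The substitution $(a,b)\mapsto(a+b,a-b)$ gives

$$\rho(L+u)\rho(L+v)=\sum_ch_c(u+v)h_c(u-v).$$

In particular $\sum_ch_c(y)^2=\rho(L+y)\rho(L)$, and (a) follows by Cauchy–Schwarz.

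If $v\in L$, then $L_0+u+v=L_0+u-v$. So (a) gives $\rho(L_0+u)\rho(L_0+v)\le\rho(L_0)\rho(L_0+u+v)$. Summing over $v\in L/L_0$ proves (b).

By Poisson summation, $\mathbb E\cos(u\cdot Z)=\rho(L+u)/\rho(L)$ for $L=2\pi\mathbb Z^n$ with a suitable Euclidean norm. Part (a) and the arithmetic–geometric mean inequality give

$$\mathbb E[\cos(u\cdot Z)\cos(v\cdot Z)]\ge\mathbb E\cos(u\cdot Z)\;\mathbb E\cos(v\cdot Z).$$

Each $e^{-Q_i}$ is an average of such cosines, which proves (c). ∎

For $0<p\le1/16$, let $Z_p$ be a vector of independent integers, each taking the value $z$ with probability proportional to $p^{z^2}$. Let $\psi_p$ be the characteristic function of one coordinate. A coordinate has absolute value 1 with probability at least $p$, and its second moment is at most $2p$. Since $1-\cos z\varphi\le z^2(1-\cos\varphi)$ for integers $z$, the number $1-\psi_p(\varphi)$ lies between $p(1-\cos\varphi)$ and $2p(1-\cos\varphi)$. Consequently

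$$e^{-4p(1-\cos\varphi)}\le\psi_p(\varphi)\le e^{-p(1-\cos\varphi)},\tag{6}$$

$$|\cos(\varphi/2)|\le e^{-(1-\cos\varphi)/4}\le\psi_{1/16}(\varphi).\tag{7}$$

Let $\xi\in\mathbb R^k$ be the Gaussian vector for which

$$\mathbb E\cos(\xi\cdot y)=e^{-|y|^2}\qquad(y\in\mathbb R^k).\tag{8}$$

The weights of a network may have widely different magnitudes. The next lemma finds a suitable scale for each inequality.

**Lemma 6.** *Let $P\subseteq B^n$ be the set of solutions of $k$ linear inequalities, with $\mu(P)=e^{-D}>0$. Put $A=2D+5k$. There are a set $F\subseteq P$ and a real $k\times n$ matrix $W$ such that:*

*(a) $\mu(F)\ge e^{-A}$ and $\mathbb E\,e^{-|WZ_{1/16}|^2}\ge e^{-A}$;*

*(b) if $x\in F$, $x'\in B^n$ and $\|W(x-x')\|_\infty<1$, then $x'\in P$.*

**Proof.** Since the cube is finite, we may write the inequalities as $u_l(x)=w_l\cdot x-T_l>0$. Choose $\Lambda$ such that $\Lambda u_l\ge1$ on $P$ for all $l$. For $0\le l\le k$ put

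$$\Phi(\lambda_1,\dots,\lambda_l)=\mathbb E\exp\Big(-\sum_{j\le l}\lambda_j^2(w_j\cdot Z_{1/16})^2\Big).$$

To each $x\in P$ we assign integers $g_l\ge0$ and scales $\alpha_l,\beta_l$, for $l=1,\dots,k$ in turn. The function

$$h_l(\lambda)=\Phi(\alpha_1,\dots,\alpha_{l-1},\lambda)/\Phi(\alpha_1,\dots,\alpha_{l-1})$$

is continuous and positive, and $h_l(0)=1$. For an integer $g\ge0$, let $\lambda(g)$ be the least solution of $h_l(\lambda)=e^{-g}$ in $[0,\Lambda]$, or $\Lambda$ if there is none. Then $\lambda(0)=0$, and $\lambda(g)=\Lambda$ for large $g$. Let $g_l$ be the largest $g$ with $\lambda(g)u_l(x)<1$, and put $\alpha_l=\lambda(g_l)$, $\beta_l=\lambda(g_l+1)$. Thus

$$\alpha_lu_l(x)<1\le\beta_lu_l(x),\qquad h_l(\alpha_l)=e^{-g_l},\qquad h_l(\beta_l)\ge e^{-g_l-1}.\tag{9}$$

The vectors $\alpha,\beta$ depend only on $\mathbf g=(g_1,\dots,g_k)$. Let $F_{\mathbf g}$ be a nonempty class of points with the same $\mathbf g$, and put $|\mathbf g|=\sum g_l$. For uniform $X\in B^n$, formulas (7)–(9) give

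$$\mu(F_{\mathbf g})\le e^k\,\mathbb E\exp\Big(-\sum_l\alpha_l^2u_l(X)^2\Big)\le e^k\Phi(\alpha)=e^{k-|\mathbf g|}.\tag{10}$$

In the second step we expand by (8) and use that the characteristic function of $X$ has modulus $\prod_i|\cos(\varphi_i/2)|$.

Next, reweight the law of $Z_{1/16}$ by $\exp(-\sum_{j<l}\alpha_j^2(w_j\cdot z)^2)$. Apply Lemma 5(c) to the forms $\sum_{j<l}(\beta_j^2-\alpha_j^2)(w_j\cdot z)^2$ and $\beta_l^2(w_l\cdot z)^2$, which are semidefinite by (9). We obtain

$$\Phi(\beta_1,\dots,\beta_l)\ge h_l(\beta_l)\,\Phi(\beta_1,\dots,\beta_{l-1}),$$

and therefore $\Phi(\beta)\ge e^{-|\mathbf g|-k}$.

Since $\sum_{\mathbf g}e^{-|\mathbf g|/2}\le(1-e^{-1/2})^{-k}\le e^k$, some class has $\mu(F_{\mathbf g})\ge e^{-D-k-|\mathbf g|/2}$. By (10) it has $|\mathbf g|\le2D+4k$. Take $F=F_{\mathbf g}$, and let $W$ have rows $\beta_lw_l$. The estimates above give (a), and (b) follows from $\beta_lu_l\ge1$ on $F$. ∎

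The proof of the next theorem compares characteristic functions at single and doubled frequencies, in the tradition of Halász [7]. The principle that doubling in a torsion-free group controls reduction modulo 2 appears, for entropy, in [14].

**Theorem 7.** *There is an absolute constant $N_0$ with the following property. Let $n=rN$ with $N\ge N_0$, and let the columns of $H$ split into $N$ bases of $\mathbb F_2^r$. If the set $P$ of Boolean solutions of $k$ linear inequalities is contained in $C$, then*

$$\mu(P)\le e^{3k}N^{-r/30}.$$

**Proof.** Assume $P\ne\emptyset$, and take $A,F,W$ from Lemma 6. It is enough to prove $A\ge\frac1{15}r\ln N$. So we may assume $k\le A\le r\ln N$. All estimates for large $N$ below are uniform in $r$.

Put $K=\lceil\ln^2N\rceil$ and $m=\lfloor N/K\rfloor$. Take $K$ disjoint groups of coordinates, each consisting of $m$ bases. The density of $F$ is at most the product of the densities of its projections to these groups. Hence, for some group $U$, the projection $F_U$ has density at least $e^{-A/K}$. From now on $H$ and $W$ are restricted to the columns in $U$, and $Z_p\in\mathbb Z^U$. We have

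$$x,x'\in F_U,\quad\|W(x-x')\|_\infty<1\quad\Longrightarrow\quad Hx=Hx'.\tag{11}$$

Indeed, extend $x$ to a point of $F$, and extend $x'$ by the same bits. By Lemma 6(b), both extensions lie in $P\subseteq C$.

We estimate from both sides the ratio

$$R(p)=\frac{\mathbb E\big[\mathbf 1_{HZ_p=0}\;e^{-K^2|WZ_p|^2}\big]}{\mathbb E\,e^{-K^2|WZ_p|^2}},\qquad \frac6m\le p\le\frac1{\sqrt N}.$$

*The lower estimate.* Let $X\in\mathbb Z^U$ have independent coordinates with probabilities proportional to $p^{(z-1/2)^2}$. Each coordinate lies in $\{0,1\}$ with probability $1/\sum_{j\ge0}p^{j(j+1)}\ge1-p^2$. Conditioned on being Boolean, $X$ is uniform. Let $\nu\in\mathbb R^k$ be independent of $X$, with density proportional to $e^{-K^2|\nu|^2}$. Consider the problem of guessing $HX$ from $Y=WX+\nu$.

One rule is to output $Hx$ for any $x\in F_U$ with $\|Y-Wx\|_\infty<1/2$, if there is one. By (11), this is correct whenever $X\in F_U$ and $\|\nu\|_\infty<1/2$. By Chebyshev's inequality for the coordinates of $\nu$, the probability of success is at least

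$$(1-p^2)^{rm}\,e^{-A/K}\,(1-2/K^2)^k\ge e^{-r/10}$$

for large $N$.

On the other hand, let $L$ and $L_0$ be the images of $\mathbb Z^U$ and $\{z\in\mathbb Z^U:Hz=0\}$ under $z\mapsto(\sqrt{\ln(1/p)}\,z,\ KWz)$. Then $2L\subseteq L_0\subseteq L$. Given $Y=y$, the probability of $X=z$ is proportional to

$$\exp\big(-\ln(1/p)\,|z-\tfrac12\mathbf 1|^2-K^2|Wz-y|^2\big).$$

So every value of $HX$ has conditional probability of the form $\rho(L_0+u)/\rho(L+u)$. By Lemma 5(b), this is at most $\rho(L_0)/\rho(L)=R(p)$. No rule can succeed with greater probability, and therefore

$$R(p)\ge e^{-r/10}.\tag{12}$$

*The upper estimate.* Put $\varphi_i=\xi\cdot We_i$ and

$$G_\lambda(t)=\mathbb E_\xi\exp\Big(-t\sum_{i\in U}(1-\cos\lambda\varphi_i)\Big).$$

By (8), $G_\lambda(t)=\mathbb E\,e^{-\lambda^2|WV|^2}$, where the $V_i$ are independent and each is a difference of two independent Poisson variables of mean $t/2$. Thus $G_\lambda(t)$ is at most 1, and is nonincreasing in both $t\ge0$ and $\lambda\ge0$.

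By (6) and (8), the denominator of $R(p)$ is at least $G_K(4p)$. The numerator equals

$$2^{-r}\,\mathbb E_\xi\sum_{c\in\mathbb F_2^r}\prod_{i\in U}\psi_p(K\varphi_i+\pi\,c\cdot a_i).\tag{13}$$

For $\chi=\pm1$ we have $1-\chi\cos\varphi\ge1-|\cos\varphi|\ge(1-\cos2\varphi)/4$. Also $1-\chi\cos\varphi\ge1$ if $\chi\ne\operatorname{sgn}\cos\varphi$, where $\operatorname{sgn}0=1$. Averaging the two bounds gives

$$1-\chi\cos\varphi\ge\tfrac18(1-\cos2\varphi)+\tfrac12\mathbf 1_{\chi\ne\operatorname{sgn}\cos\varphi}.\tag{14}$$

Fix $\xi$. Let $n_s(c)$ count the coordinates $i$ of the $s$-th basis in $U$ for which $(-1)^{c\cdot a_i}\ne\operatorname{sgn}\cos K\varphi_i$. As $c$ varies, each sign pattern on a basis occurs exactly once. Hölder's inequality therefore gives

$$\sum_c\prod_{s=1}^me^{-p\,n_s(c)/2}\le\prod_{s=1}^m\Big(\sum_ce^{-pm\,n_s(c)/2}\Big)^{1/m}=(1+e^{-pm/2})^r.$$

Using (6), (14) and $pm\ge6$, we see that (13) is at most

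$$\Big(\frac{1+e^{-3}}2\Big)^rG_{2K}(p/8)\le e^{-3r/5}\,G_K(p/8).$$

Comparison with (12) yields

$$G_K(4p)\le e^{-r/2}\,G_K(p/8).\tag{15}$$

*Iteration.* Apply (15) to $p=32^{-j}N^{-1/2}$, $j=0,1,\dots$, as long as $p\ge6/m$. The number of steps is $J=(1+o(1))\ln N/(2\ln32)$. For large $N$ we get

$$e^{-rJ/2}\ge G_K(4/\sqrt N)\ge G_1(4K^2/\sqrt N)\ge G_1(1/16)\ge e^{-A}.$$

The second inequality uses $1-\cos K\varphi\le K^2(1-\cos\varphi)$. The last follows from Lemma 6(a), (6) and (8), because omitting the factors outside $U$ only increases the product. Since $4\ln32<15$, we conclude that $A\ge\frac1{15}r\ln N$ for large $N$. ∎

**Theorem 8.** *If the columns of $H$ contain $N$ disjoint bases of $\mathbb F_2^r$, and $N$ exceeds an absolute constant, then $\tau(C)\ge\frac1{200}r\log N$.*

**Proof.** Set all inputs outside these bases to zero. The remaining code has density $2^{-r}$. A network with $k$ neurons divides it into at most $2^k$ sets according to the state, and Theorem 7 applies to each of them. Hence $2^{-r}\le2^ke^{3k}N^{-r/30}$. This gives $k\ge\frac1{160}r\log N-r$, which is enough for large $N$. ∎

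The same proof bounds the depth of a decision tree with linear threshold queries that recognizes $C$.

## 4 Some notes about particular codes

We first return to disjoint parities.

**Corollary 9.** *For all $r\ge1$ and $N\ge2$ we have $\tau(r,N)=\Theta(r\log N)$, with absolute constants. If $N\to\infty$ and $r=N^{o(1)}$, then $\tau(r,N)=(1+o(1))\,r\log N$.*

**Proof.** Separate networks give the upper bounds. Let $C$ be the code in which all $r$ blocks have even weight. One additional neuron shows that $\tau(C)\le\tau(r,N)+1$. Here $n=rN$ and all $d_j=N$, so Theorem 4 gives the second assertion. Choosing one coordinate from each block gives a basis, so Theorem 8 gives the first assertion for large $N$. For bounded $N$ use $\tau(r,N)\ge r$. ∎

For the Hamming code of length $n=2^r-1$, every nonzero dual word has weight $2^{r-1}$. Theorem 4 gives

$$r^2-O(r\log r)\le\tau(C)\le r^2+1.$$

So this code needs $(1+o(1))\log^2n$ neurons, although its checks overlap heavily.

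For any code, deleting fewer than $d_1$ columns does not reduce the rank of $H$. Hence $\lfloor d_1/r\rfloor$ disjoint bases can be chosen greedily. By Theorem 8 and (2), $\tau(C)=\Theta(r\log n)$ for every family with $n\to\infty$ and $d_1\ge rn^{\epsilon}$, where $\epsilon>0$ is fixed.

An error of order $r\log r$ in Theorem 4 cannot be avoided in general. Let $C^\perp$ be one of Spielman's codes [15], which have constant rate, linear distance and XOR encoding circuits of linear size. Transposing the circuit computes $Hx$ with $O(r)$ two-input XOR gates, each costing two neurons. Then $\tau(C)=O(r)$, whereas $S(C)\ge r\log r-O(r)$.

Two problems are left open.

1. Is $\tau(2,N)=2\log N-O(1)$?
2. Does $\tau(r,N)=(1+o(1))\,r\log N$ hold uniformly in $r$ as $N\to\infty$?

## 5 Conclusions

Sharing neurons between $r$ disjoint $N$-bit parities saves at most a constant factor for any $r$, and only a vanishing fraction when $r=N^{o(1)}$. The facet method gave only the lower bound $r+\lfloor\log N\rfloor$. For an arbitrary binary linear code, computing a lightest basis of checks by separate parity networks is optimal up to $O(r+r\log(r\log2n))$ neurons. None of these results restricts the weights or the depth.
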